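\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dA}{\delta_{\rm AMP}}
\newcommand{\rep}{\rightsquigarrow}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Iteratively Reweighted Least Squares Attains the Threshold of\\ Bayes Approximate Message Passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) estimates a signal from few linear measurements by solving a sequence of weighted least squares problems. Each weight is a function of one entry of the previous solution. With weights that come from a non-convex penalty, IRLS has long been seen to outperform $\ell_1$ minimization, but the known guarantees for such weights are local. We determine the best performance that IRLS can achieve with Gaussian measurements in the proportional regime. For every Gaussian scale mixture prior with finite variance, including the Bernoulli--Gaussian prior, the infimum of the limiting error over all finite weight schedules equals the error of Bayes approximate message passing (AMP). Above the recovery threshold of Bayes AMP, which lies strictly below the Donoho--Tanner threshold, a deterministic schedule makes IRLS converge to the signal at a linear rate. The algorithm reuses its data and has no Onsager correction. The proof uses an artificial AMP to construct a path of stationary points of non-convex penalties. Each of these points has at most one unstable direction, and we show that small changes of the weights can control this direction until the Bayes AMP error is reached.
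\end{abstract}

\section{Introduction}

We want to recover a signal $x^*\in\R^n$ from the measurements
\begin{equation}\label{eq:model}
y=Ax^*\in\R^m,\qquad m<n .
\end{equation}
A classical method is iteratively reweighted least squares (IRLS) \cite{GR97,CY08,DDFG10}. It starts from the minimum-norm solution $x^0=A^\dagger y$ and computes
\begin{equation}\label{eq:irls}
x^{k+1}=\argmin_{z:\,Az=y}\ \sum_{i=1}^n\omega_k(x_i^k)\,z_i^2,\qquad k\ge0 .
\end{equation}
The weight $\omega_k(b)$ decreases with $|b|$, so entries that look large are penalized less in the next round. The iteration is also a basic model of feature learning, closely related to diagonal linear networks and linear recursive feature machines \cite{KRM24,RBD24}.

The usual weights are $\omega_k(b)=(b^2+\tau_k^2)^{p/2-1}$ with $\tau_k\downarrow0$. For $p=1$, IRLS is a solver for $\ell_1$ minimization, and it converges globally under a null space property \cite{DDFG10,KMS21}. Its ability to recover sparse signals is then limited by the Donoho--Tanner threshold \cite{DT09}. For $p<1$, experiments show recovery from markedly fewer measurements \cite{CY08}. The convergence theory for this case, however, needs an iterate that is already close to the signal \cite{DDFG10}. This leaves a basic question open: how few measurements does IRLS need when its weights are chosen as well as possible?

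The natural benchmark is Bayes approximate message passing (AMP) \cite{BM11,KMSSZ12}, which has the smallest error among first order methods \cite{CMW20,MW22}. Convex penalties can fall strictly short of it \cite{CM22}. AMP relies on an Onsager correction, which keeps the input of its denoiser distributed as the signal plus Gaussian noise. The iteration \eqref{eq:irls} has no such correction, and it discards the past iterates from which one would be computed.

\paragraph{Main contribution.} We prove that the best IRLS schedule matches Bayes AMP (Theorem \ref{thm:irls}). The result holds for every Gaussian scale mixture prior with finite variance and every sampling ratio. It gives both the optimal limiting error and exact recovery above the threshold of Bayes AMP. For an arbitrary prior with finite variance, the same error is attained by alternating a monotone scalar denoiser with the projection onto $\{z:Az=y\}$ (Theorem \ref{thm:general}).

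Our schedule moves slowly from a convex penalty to non-convex ones. There are two obstacles to following it. First, a stationary point of a non-convex penalty may have order $n$ flat or unstable directions. We avoid this by building the penalties from a smoothed posterior mean, and we obtain their stationary points as limits of an \emph{artificial AMP}. Second, one unstable direction may remain. We show that it responds to a change of the weights unless the current noise level is a fixed point of Bayes AMP. The change that stabilizes it is deterministic in the high-dimensional limit, so it can be written into the schedule in advance.

\paragraph{Related work.} Reweighted $\ell_1$ minimization was proposed in \cite{CWB08}. Khajehnejad et al.\ \cite{KXAH11} proved that a two-step version strictly improves on the Donoho--Tanner threshold for a class of priors, without determining the new threshold. Kaushik et al.\ \cite{KRM24} gave exact asymptotics for reweighted least squares with a fresh batch of data in each round. Celentano et al.\ \cite{CCPV25} gave a state evolution for sequences of strongly convex-concave saddle point problems on the same data. These two results describe a given algorithm, and they do not identify the best one in the class.

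Deforming a convex objective into a non-convex one is known as graduated non-convexity \cite{BZ87}. In compressed sensing, its thresholds have been studied by running AMP with a changing denoiser, or by the replica method \cite{ZMWWL17,MRO26}. Advani and Ganguli \cite{AG16} showed that, for log-concave priors, one convex penalty reproduces the Bayes error. Local convexity of the TAP free energy near the output of Bayes AMP is proved in \cite{Cel24,CFLM23}. There, AMP itself is used to reach the convex region, whereas here \eqref{eq:irls} has to travel the whole way.

Several ingredients of our proof come from earlier work. Running AMP from an oracle initialization at a fixed point of state evolution, in order to analyze a different estimator, is a technique used by Donoho and Montanari \cite{DM16} for M-estimators and by Mondelli and Venkataramanan \cite{MV21} for eigenvectors. The term ``artificial AMP'' is taken from \cite{MV21}, and the convergence criterion goes back to Bolthausen \cite{Bol14}. Stabilizing a saddle by small changes of a parameter is the method of Ott, Grebogi and Yorke \cite{OGY90}. Our lower bound adapts the orthogonalization argument of Montanari and Wu \cite{MW22}, and the last stage of exact recovery uses a descent argument in the style of \cite{KMS21}.

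\section{Preliminaries}

\paragraph{Notation and definitions.} For $u,v\in\R^n$, let $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ and $\|v\|_n^2=\langle v,v\rangle_n$. Scalar functions and products act on vectors entry by entry. For random variables, $\|Y\|^2=\E Y^2$, and $Y\perp Y'$ means $\E YY'=0$. A function $f$ has \emph{linear growth} if $|f(u)|\le C(1+|u|)$. A \emph{reweighting function} is a continuous even function $\omega:\R\to(0,\infty)$ that is non-increasing on $[0,\infty)$.

\paragraph{Measurement model.} The entries of $x^*$ are i.i.d.\ copies of a random variable $X$ with $\E X^2<\infty$. The matrix $A$ is independent of $x^*$ and has i.i.d.\ standard Gaussian entries, and $m/n\to\delta\in(0,1)$. All our algorithms depend on the data only through the affine space $x^*+\ker A$. The results therefore also hold for any right rotationally invariant $A$ of rank $m$.

We call $X$ a \emph{Gaussian scale mixture} if it has the law of $\sqrt\Gamma\,G$, with $\Gamma\ge0$ independent of $G\sim{\sf N}(0,1)$. Examples are the Laplace and Student laws and their mixtures with an atom at zero. The Bernoulli--Gaussian law $(1-\nu)\delta_0+\nu\,{\sf N}(0,1)$ corresponds to $\Gamma\in\{0,1\}$.

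\paragraph{The scalar channel.} For $s>0$, let $R=X+Z$ with $Z\sim{\sf N}(0,s)$ independent of $X$. Let $p_s$ be the density of $R$, let $\zeta_s=-p_s'/p_s$ be its score, and let $J(s)=\E\zeta_s(R)^2$. We use the standard identities
\begin{equation}\label{eq:tweedie}
\E[Z\mid R]=s\zeta_s(R),\qquad \E f'(R)=\E f(R)\zeta_s(R),\qquad \mmse(s):=\|X-\E[X\mid R]\|^2=s-s^2J(s),
\end{equation}
where $f$ is any Lipschitz function.

\paragraph{Bayes AMP.} The state evolution of Bayes AMP is $s_{k+1}=\mmse(s_k)/\delta$, started from $s_0=\infty$ \cite{BM11,KMSSZ12}. Define
\begin{equation}\label{eq:sstar}
s_*=\sup\{s>0:\mmse(s)\ge\delta s\},\qquad \dA=\sup_{s>0}\frac{\mmse(s)}{s},
\end{equation}
with $\sup\emptyset=0$. The recursion decreases to $s_*$, so the limiting error of Bayes AMP is $\delta s_*$. This error is zero if $\delta>\dA$ and positive if $\delta<\dA$. If $s_*>0$, then $\mmse(s_*)=\delta s_*$. By \eqref{eq:tweedie},
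\begin{equation}\label{eq:nobarrier}
sJ(s)>1-\delta\qquad\text{for all }s>s_* .
\end{equation}

\section{The Optimal Performance of Reweighting}

\subsection{Gaussian Scale Mixtures}

\begin{theorem}\label{thm:irls}
Let $X$ be a Gaussian scale mixture with $\E X^2<\infty$, and consider the iteration \eqref{eq:irls}.
\begin{enumerate}
\item[(i)] For every $k$ and all reweighting functions $\omega_0,\dots,\omega_{k-1}$, the error $\|x^k-x^*\|_n^2$ converges in probability to a constant as $n\to\infty$. The infimum of this constant over $k$ and $\omega_0,\dots,\omega_{k-1}$ equals $\delta s_*$.
\item[(ii)] Suppose that $\delta>\dA$. There are reweighting functions $(\omega_k)_{k\ge0}$ and constants $k_0$, $C$ and $\vartheta<1$, all depending only on $\delta$ and the law of $X$, such that
\[
\lim_{n\to\infty}\Prob\big(\|x^k-x^*\|_n\le C\vartheta^k\ \text{ for all }k\ge k_0\big)=1 .
\]
\end{enumerate}
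\end{theorem}

Thus $\dA$ is the threshold for IRLS to reach any prescribed accuracy in a number of rounds that does not depend on $n$. Section \ref{sec:sketch} outlines the argument, and the appendices contain the full proof.

\paragraph{Comparison with $\ell_1$ minimization.} Let $\nu=\Prob(X\ne0)\in(0,1)$. The Donoho--Tanner threshold $\delta_{\rm DT}(\nu)$ equals the minimax risk of soft thresholding over $\nu$-sparse laws at unit noise level \cite{DJM13}. The posterior mean is not a soft threshold, so $\mmse(s)/s<\delta_{\rm DT}(\nu)$ for each $s$. This ratio tends to $0$ as $s\to\infty$, and to $\nu<\delta_{\rm DT}(\nu)$ as $s\to0$ \cite{WV11}. Hence $\dA<\delta_{\rm DT}(\nu)$. For the Bernoulli--Gaussian law with $\nu=0.4$, the two thresholds are approximately $0.59$ and $0.75$ \cite{KMSSZ12}.

\paragraph{Choice of $\omega_k$.} Our schedule is built from a family of scalar denoisers $\eta_t$, given in \eqref{eq:phi}--\eqref{eq:psi}. Up to small corrections, the weight function at parameter $t$ is
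\[
w_t(b)=\frac{\eta_t^{-1}(b)}{b}-1 .
\]
The scale mixture assumption ensures that $w_t$ is positive, even and decreasing in $|b|$.

\paragraph{Scope of the theorem.} Like Bayes AMP, the schedule depends on $\delta$ and on the prior. The proof gives no explicit bound on $k_0$. The trajectory may also pass through unstable points, which amplify fluctuations, so the dimension needed to see the limit may be large. We make no claim about performance at moderate $n$. The lower bound in part (i) concerns a number of rounds that stays fixed as $n\to\infty$, as do the lower bounds of \cite{CMW20,MW22}.

\subsection{General Priors}

For a prior such as the uniform law on $\{-1,0,1\}$, the posterior mean does not always shrink towards the origin, and $w_t$ need not be positive. We then use the iteration
\begin{equation}\label{eq:pd}
x^{k+1}=\argmin_{z:\,Az=y}\ \|z-D_k(x^k)\|_n^2,\qquad x^0=A^\dagger y .
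\end{equation}
It also has no memory and no Onsager correction.

\begin{theorem}\label{thm:general}
Let $X$ be any random variable with $\E X^2<\infty$, and consider \eqref{eq:pd} with non-decreasing Lipschitz functions $D_k:\R\to\R$. For each $k$, the error $\|x^k-x^*\|_n^2$ converges in probability to a constant. The infimum of this constant over $k$ and $D_0,\dots,D_{k-1}$ equals $\delta s_*$.
\end{theorem}

The lower bounds in both theorems follow from the next result, in which the weights may depend on the whole past. In particular, such memory does not improve the optimal error.

\begin{proposition}\label{prop:lower}
Let $\E X^2<\infty$, $x^0=A^\dagger y$, and
\[
x^{k+1}=\argmin_{z:\,Az=y}\ \sum_{i=1}^n\Big\{\tfrac12\,\omega_k(x_i^0,\dots,x_i^k)\,z_i^2-c_k(x_i^0,\dots,x_i^k)\,z_i\Big\}.
\]
Assume that each $\omega_k$ is continuous, positive and bounded, and that each $c_k$ is continuous with linear growth. Then, for each $k$, $\|x^k-x^*\|_n^2$ converges in probability to a constant that is at least $\delta s_*$.
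\end{proposition}

\section{Proof Sketch}\label{sec:sketch}

We first take the limit $n\to\infty$. Vectors become square-integrable random variables, and $\ker A$ becomes a closed subspace $\cN$. One round of IRLS becomes a deterministic map of the affine space $X+\cN$. The question is which points of this space can be approached by composing such maps.

\paragraph{Artificial AMP.} Fix a noise level $t>s_*$. We take a regular approximation of the posterior mean at level $t$, mix it with the identity, and smooth it with a Gaussian kernel of variance $t-s$. Because of \eqref{eq:nobarrier}, one can choose $s<t$ so that the resulting denoiser $\eta_t$ satisfies
\[
\E\eta_t'(R)=\delta,\qquad \E(\eta_t(R)-X)^2=\delta s,\qquad \E\eta_t'(R)^2<\delta,\qquad\text{where }R=X+\sqrt s\,G .
\]
Now consider the orthogonal AMP iteration \cite{MP17}
\begin{equation}\label{eq:oamp}
u^j=\frac{\eta_t(r^j)-\delta r^j}{1-\delta},\qquad r^{j+1}=u^j+\frac1\delta A^\dagger(y-Au^j),\qquad r^0=x^*+\sqrt s\,g,
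\end{equation}
with $g$ standard Gaussian. Its initialization uses the signal, so it appears only in the analysis. The two equalities keep its noise level equal to $s$, and the inequality makes it a contraction. The limit $B_t$ of $\eta_t(r^j)$ is a fixed point of IRLS with weight function $w_t$. It depends continuously on $t$, and its error is less than $\delta t$.

\paragraph{First phase.} For large $t$, the penalty associated with $w_t$ is strongly convex. IRLS with this fixed weight function therefore converges to $B_t$ from the minimum-norm solution.

\paragraph{Second phase.} We then lower $t$ in small steps. The inequality $\E\eta_t'(R)^2<\delta$ implies that the Hessian at $B_t$ is positive on a subspace of codimension one. Suppose that it has an eigenvector $V$ with a non-positive eigenvalue. If $V$ were orthogonal to every perturbation of the weights, then $r-\eta_t(r)$ would have to be proportional to the score $\zeta_s$. This would force $\mmse(s)=\delta s$, which is impossible for $s>s_*$. So a small change of the weights can cancel the component along $V$ in each round, while the descent property of IRLS handles the other directions. In this way IRLS follows the path until its error is close to $\delta s_*$.

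\paragraph{Third phase.} If $\delta>\dA$, the second phase ends at an arbitrarily small constant error. The signal is then a sharp local minimizer of a capped $\ell_1$ penalty, and a geometric smoothing schedule converges to it at fixed $n$.

\appendix

\section{The Limit Model}\label{app:model}

Let $\Pi_n$ be the orthogonal projection onto $\ker A$. We represent its limit by an operator on a space of random variables. Such representations are familiar from tensor programs \cite{YL23}, and the proof is the usual conditioning argument \cite{Bol14,RSF19}. We give the details because we need an explicit description of the limiting kernel.

Let $G_1,G_2,\dots$ be standard Gaussian variables, independent of each other and of $X$. Let $\cH$ be the space of square-integrable functions of $(X,G_1,G_2,\dots)$, and let $\cW$ be the closed linear span of the $G_j$. The elements of $\cW$ are jointly Gaussian and independent of $X$.

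The spaces $\mathcal D_j=\cW^\perp\cap L^2(X,G_1,\dots,G_j)$ increase with $j$, and their union is dense in $\cW^\perp$. Also $\mathcal D_0\neq\{0\}$ and $\dim\mathcal D_1=\infty$. Hence $\cW^\perp$ has an orthonormal basis that can be listed as $F_1,F_2,\dots$ with $F_j\in\mathcal D_{j-1}$. Define
\[
\cN=\overline{\rm span}\{\sqrt{1-\delta}\,F_j+\sqrt\delta\,G_j:j\ge1\},\qquad \cM F_j=\frac{G_j}{\sqrt{\delta(1-\delta)}},
\]
and let $\Pi$ be the orthogonal projection onto $\cN$. The map $\cM:\cW^\perp\to\cW$ is a multiple of a unitary operator. The definitions give
\begin{equation}\label{eq:N}
U\in\cN\iff U=F+\delta Z\ \text{ with }F\perp\cW,\ Z=\cM F .
\end{equation}
We write $Z_U$ for this Gaussian variable $Z$. It is linear in $U$, and $\|U-\delta Z_U\|^2=\delta(1-\delta)\|Z_U\|^2$. For $U,U'\in\cN$ it follows that
\begin{equation}\label{eq:ZU}
\E UU'=\E Z_UU'=\delta\,\E Z_UZ_{U'},\qquad\text{and hence}\qquad Z_U-U\perp\cN .
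\end{equation}
Finally, if $Y\perp\cW$ and $U=\Pi Y$, then $U=(1-\delta)Y+\delta Z_U$.

Let $\cH_0\subset\cH$ consist of the variables that depend on only finitely many $G_j$. Suppose that $g_1,g_2,\dots\in\R^n$ are standard Gaussian vectors, independent of each other and of $x^*$. For $Y\in\cH_0$, let $[Y]\in\R^n$ have entries $Y(x_i^*,g_{1,i},g_{2,i},\dots)$. For a sequence of random vectors $v\in\R^n$ and $Y\in\cH$, we write $v\rep Y$ if, for every $\varepsilon>0$, there is $Y'\in\cH_0$ such that
\[
\|Y-Y'\|<\varepsilon\qquad\text{and}\qquad\Prob(\|v-[Y']\|_n<\varepsilon)\to1 .
\]
In particular, $x^*\rep X$.

\begin{lemma}[Passage to the limit]\label{lem:transfer}
The vectors $g_j$ can be coupled with $A$ so that the following hold.
\begin{enumerate}
\item[(a)] If $v^l\rep Y_l$ for $l\le k$, then the joint empirical law of the entries of $(v^1,\dots,v^k)$ converges in $W_2$, in probability, to the law of $(Y_1,\dots,Y_k)$. Moreover, $f(v^1,\dots,v^k)\rep f(Y_1,\dots,Y_k)$ for every continuous $f$ of linear growth.
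\item[(b)] If $v\rep Y$, then $\Pi_nv\rep\Pi Y$.
\item[(c)] Let $w\rep W$ and $v\rep Y$, where $W$ and all $w_i$ lie in $(0,L]$. Then the minimizer of $\frac12\langle z,wz\rangle_n-\langle v,z\rangle_n$ subject to $Az=y$ satisfies $z\rep B$, where $B$ is the unique point of $X+\cN$ with $\Pi(WB-Y)=0$. This point is the limit of the iteration $B\mapsto B-\Pi(WB-Y)/L$ started at $X-\Pi X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For vectors of the form $[Y_l]$, the first claim is the law of large numbers. The general case follows by approximation. For the second claim, choose $Y'\in\cH_0$ close to $f(Y_1,\dots,Y_k)$, and apply the first claim to $(v^1,\dots,v^k,[Y'])$.

(b) We reveal $\Pi_n$ one plane at a time. Suppose that we have constructed $g_1,\dots,g_{j-1}$ and vectors $f_1,e_1,\dots,f_{j-1},e_{j-1}$ that are orthonormal for $\langle\cdot,\cdot\rangle_n$. Let $E$ be the orthogonal complement of the latter. Suppose also that $E$ is invariant under $\Pi_n$ and that, given $x^*$ and everything constructed so far, $\Pi_n|_E$ is a uniformly random projection of rank $n-m-j+1$.

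The vector $[F_j]$ is already determined. Let $f_j$ be its normalized projection onto $E$, or any unit vector of $E$ if this projection vanishes. Write
\[
\Pi_nf_j=\beta_jf_j+\sqrt{\beta_j(1-\beta_j)}\,e_j,\qquad e_j\in E\cap f_j^\perp,\quad\|e_j\|_n=1 .
\]
The variable $\beta_j$ has a Beta law and tends to $1-\delta$ in probability. By invariance under the rotations of $E$ that fix $f_j$, the vector $e_j$ is conditionally uniform on the unit sphere of $E\cap f_j^\perp$. The plane spanned by $f_j,e_j$ is invariant, and $\Pi_n$ acts on it as the projection onto $\sqrt{\beta_j}f_j+\sqrt{1-\beta_j}\,e_j$. Given also $(\beta_j,e_j)$, the restriction of $\Pi_n$ to the rest of $E$ is uniform with rank $n-m-j$.

Set $g_j=\chi e_j/\sqrt n+g'$. Here $\chi^2$ is a fresh chi-square variable with $n-2j+1$ degrees of freedom, and $g'$ is a fresh standard Gaussian vector in the $(2j-1)$-dimensional complement of $E\cap f_j^\perp$. Then $g_j$ is standard Gaussian and independent of the past. We continue while $j<\min(m,n-m)$, and use fresh Gaussian vectors afterwards.

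For fixed $j$ we have $\|e_j-[G_j]\|_n\to0$ in probability. Since $F_j\perp F_l,G_l$ for $l<j$, induction and the law of large numbers give $\|f_j-[F_j]\|_n\to0$. Hence $\|\Pi_n[Y']-[\Pi Y']\|_n\to0$ for every finite linear combination $Y'$ of the $F_j$ and $G_j$. These combinations are dense in $\cH$, and both projections have norm one. This proves (b).

(c) Apply Lemma \ref{lem:spread} with $T=\emptyset$, and choose $\varepsilon>0$ with $\Prob(W\le\varepsilon)<\gamma$. With probability tending to one, $\langle h,wh\rangle_n\ge\varepsilon c^2\|h\|_n^2$ for all $h\in\ker A$. By (a), (b) and density, $\E WU^2\ge\varepsilon c^2\|U\|^2$ for all $U\in\cN$. So the stated iteration and its finite-$n$ version, started at $A^\dagger y=x^*-\Pi_nx^*$, are contractions with factor $1-\varepsilon c^2/L$. Each iterate passes to the limit by (a) and (b). The fixed points therefore do so as well.
\end{proof}

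Lemma \ref{lem:transfer} shows that the limits in Theorem \ref{thm:irls}(i), Theorem \ref{thm:general} and Proposition \ref{prop:lower} exist, and that they can be computed in $\cH$.

\section{Proof of the Upper Bounds in Theorems \ref{thm:irls} and \ref{thm:general}}\label{app:upper}

We treat the two theorems together, and call them Case I and Case II. Appendix \ref{app:path} constructs the denoisers, and Appendix \ref{app:amp} constructs the stationary points. Appendix \ref{app:curv} studies the Hessian at these points. Appendix \ref{app:steer} shows how to move between nearby points, and Appendix \ref{app:end} completes the proof.

A \emph{step} is a pair of functions $(w,\psi)$ of the following kind.
\begin{itemize}
\item Case I: $w$ is a reweighting function with $\inf w>0$, and $\psi(b)=b\,w(b)$.
\item Case II: $w$ is a positive constant, and $D(b)=b-\psi(b)/w$ is non-decreasing and Lipschitz.
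\end{itemize}
By Lemma \ref{lem:transfer}(c), one round of \eqref{eq:irls} or \eqref{eq:pd} maps $B\in X+\cN$ to $B+\Delta$, where $\Delta\in\cN$ solves
\begin{equation}\label{eq:step}
\Pi\big[w(B)\Delta+\psi(B)\big]=0 .
\end{equation}
This map is continuous. Indeed, if $B_l\to B$, then
\[
(\inf w)\,\|\Delta_l-\Delta\|\le\|(w(B_l)-w(B))\Delta\|+\|\psi(B_l)-\psi(B)\|\to0 .
\]
Let $\cR$ be the closure of the set of points obtained from $X-\Pi X$ by finitely many steps. By continuity, every step maps $\cR$ into $\cR$. Fix $t_1>s_*$. Since $t_1$ is arbitrary, it suffices to show that
\begin{equation}\label{eq:goal}
\text{some }B\in\cR\text{ satisfies }\|B-X\|^2\le\delta t_1 .
\end{equation}

\subsection{A Path of Denoisers}\label{app:path}

We first replace the score of $X$ by a more regular one.

\begin{lemma}[Surrogate score]\label{lem:score}
There are functions $\xi_t$, $t\ge t_1$, and a constant $C_0$ with the following properties. Both $\xi_t(r)$ and $\xi_t'(r)$ are jointly continuous in $(t,r)$, and
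\begin{equation}\label{eq:xibd}
1-C_0/t\le t\,\xi_t'(r)\le1 .
\end{equation}
With $d(t)=\E\xi_t'(X+\sqrt tG)$, we have
\begin{equation}\label{eq:slack}
t\,d(t)>1-\delta,\qquad(1-\delta)\,\E\xi_t(X+\sqrt tG)^2<t\,d(t)^2 .
\end{equation}
In Case I, the ratio $\xi_t(r)/r$ is even, strictly decreasing in $|r|$, and lies in $[1/(t+C_0),1/t]$.
\end{lemma}

\begin{proof}
Take $X_l\to X$ in law, with bounded second moments. In Case II, let $X_l$ have finite support. In Case I, let $X_l=\sqrt{\Gamma_l}\,G$, where $\Gamma_l$ is non-constant and takes finitely many values. We will take $\xi_t$ to be the score $\zeta_t^{(l)}$ of $X_l+\sqrt tG$, for a large $l$.

For a random variable $Y$, put
\[
\sigma_Y(z)=\frac{\E[(z-Y)e^{-(z-Y)^2/2}]}{\E[e^{-(z-Y)^2/2}]},\qquad\text{so that}\qquad\sqrt t\,\zeta_t(r)=\sigma_{X/\sqrt t}(r/\sqrt t).
\]
The value $\sigma_Y(z)$ is jointly continuous in $z$ and the law of $Y$. Tilting by a decreasing function of $|z-Y|$ lowers the mean of $|z-Y|$, so $|\sigma_Y(z)|\le|z|+\|Y\|$. Dominated convergence, along any sequence of values of $t$ that converges in $[t_1,\infty]$, now gives
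\[
\lim_{l\to\infty}\ \sup_{t\ge t_1}\ t\,\E\big[(\zeta_t^{(l)}-\zeta_t)(X+\sqrt tG)^2\big]=0 .
\]
By \eqref{eq:tweedie}, both $t\,d(t)$ and $t\,\E\xi_t(X+\sqrt tG)^2$ are then uniformly close to $tJ(t)\le1$. The function $tJ(t)$ is continuous and tends to $1$ at infinity. By \eqref{eq:nobarrier}, its infimum over $t\ge t_1$ exceeds $1-\delta$. This proves \eqref{eq:slack} for large $l$.

In Case II, $t\xi_t'(r)=1-{\rm Var}(X_l\mid X_l+\sqrt tG=r)/t$, which gives \eqref{eq:xibd}. In Case I, let $\gamma_j$ be the values of $\Gamma_l$ and put $\lambda_j=1/(t+\gamma_j)$. Let $\pi_j(r)\propto\Prob(\Gamma_l=\gamma_j)\sqrt{\lambda_j}\,e^{-\lambda_jr^2/2}$ be the posterior weights. Then
\[
\frac{\xi_t(r)}r=\sum_j\pi_j\lambda_j,\qquad\frac{d}{dr}\frac{\xi_t(r)}r=-r\sum_{i<j}\pi_i\pi_j(\lambda_i-\lambda_j)^2 .
\]
This proves the last claim. Also $\pi_i\pi_j\le Ce^{-|\lambda_i-\lambda_j|r^2/2}$ for $t\ge t_1$. Hence
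\[
0\le\frac{\xi_t(r)}r-\xi_t'(r)\le C\sum_{i<j}|\lambda_i-\lambda_j|=O(t^{-2}),
\]
and \eqref{eq:xibd} follows.
\end{proof}

For $0\le s\le t$, define
\begin{equation}\label{eq:phi}
\varphi_{t,s}(r)=\frac{1-\delta}{d(t)}\,\E\,\xi_t(r+\sqrt{t-s}\,G),\qquad K_t(s)=\E\varphi_{t,s}(X+\sqrt s\,G)^2 .
\end{equation}
Expand $\varphi_{t,t}(X+\sqrt tG)$ in Hermite polynomials of $G$, conditionally on $X$. This gives $K_t(s)=\sum_{j\ge0}k_j(s/t)^j$ with $k_j\ge0$, and $K_t'(s)=\E\varphi_{t,s}'(X+\sqrt sG)^2$. Thus $s\mapsto K_t(s)-(1-\delta)s$ is convex. It is non-negative at $0$, and negative at $t$ by \eqref{eq:slack}. It therefore has a unique zero $s(t)\in[0,t)$, and its derivative there is negative. By uniqueness and joint continuity, $s(t)$ is continuous in $t$. Set
\begin{equation}\label{eq:psi}
\varphi_t=\varphi_{t,s(t)},\qquad\eta_t(r)=r-\varphi_t(r),\qquad\psi_t(b)=\eta_t^{-1}(b)-b,\qquad\rho_t(b)=\int_0^b\psi_t .
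\end{equation}
Let $a_t=(1-\delta)/(t\,d(t))\in(0,1)$. By \eqref{eq:xibd}, $a_t(1-C_0/t)\le\varphi_t'\le a_t$. In particular $\eta_t'\ge1-a_t>0$, so the inverse exists. Finally, define
\[
w_t(b)=\psi_t(b)/b\quad\text{in Case I},\qquad w_t=2a_t/(1-a_t)\quad\text{in Case II}.
\]

\begin{lemma}[Properties of the path]\label{lem:path}
Let $t\ge t_1$, $s=s(t)$ and $R=X+\sqrt sG$.
\begin{enumerate}
\item[(a)] We have $\E\varphi_t'(R)=1-\delta$ and $\E\varphi_t(R)^2=(1-\delta)s$. Also $\E\eta_t'(R)=\delta$ and $\E\eta_t'(R)^2<\delta$.
\item[(b)] The functions $\varphi_t,\varphi_t',\psi_t,\psi_t',w_t$ are jointly continuous in $t$ and their argument. With $\varepsilon_0=1/(1+C_0/t_1)$, we have $-1+\varepsilon_0\le\psi_t'\le a_t/(1-a_t)$. If $t\ge2C_0$, then $\psi_t'\ge a_t/2$.
\item[(c)] The pair $(w_t,\psi_t)$ is a step, and $w_t$ is bounded above and away from zero, locally uniformly in $t$. In Case I, $\varphi_t$ is odd and $w_t(b)$ is strictly decreasing in $|b|$. In both cases,
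\begin{equation}\label{eq:major}
\rho_t(b+u)\le\rho_t(b)+\psi_t(b)u+\tfrac12w_t(b)u^2\qquad\text{for all }b,u\in\R .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The equalities in (a) follow from the definitions of $d(t)$ and $s(t)$. The inequality is equivalent to $K_t'(s)<1-\delta$. Part (b) follows from the bounds on $\varphi_t'$ and the identity $\psi_t'(\eta_t(r))=1/\eta_t'(r)-1$. For the continuity of $w_t$ in Case I, note that $\psi_t$ is odd, so $w_t(b)=\int_0^1\psi_t'(\theta b)\,d\theta$.

In Case II, part (c) follows from $\psi_t'\le w_t/2$. In Case I, put $\kappa=t-s>0$. Since $\varphi_{t,t}$ is odd, for $r>0$ the ratio $v(r)=\varphi_t(r)/r$ is the average of $\varphi_{t,t}(u)/u$ under the probability density proportional to
\[
u\,\sinh(ru/\kappa)\,e^{-u^2/(2\kappa)},\qquad u>0 .
\]
For $r'>r$, the ratio $\sinh(r'u/\kappa)/\sinh(ru/\kappa)$ is strictly increasing in $u$. By Lemma \ref{lem:score}, $v$ is therefore strictly decreasing on $(0,\infty)$, with values in $[a_tt/(t+C_0),a_t]$. Since $w_t(\eta_t(r))=v(r)/(1-v(r))$, the claims about $w_t$ follow. They imply that $u\mapsto\rho_t(\sqrt u)$ is concave. Hence $\rho_t(z)\le\rho_t(b)+\frac12w_t(b)(z^2-b^2)$, which is \eqref{eq:major}.
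\end{proof}

\subsection{Fixed Point of the Artificial AMP}\label{app:amp}

\begin{lemma}[Stationary points]\label{lem:fixed}
There is a continuous map $t\mapsto Z_t\in\cW$ on $[t_1,\infty)$, with $\|Z_t\|^2=s(t)$, such that $B_t=\eta_t(X+Z_t)$ and $H_t=B_t-X$ satisfy
\begin{equation}\label{eq:stat}
H_t\in\cN,\qquad Z_{H_t}=Z_t,\qquad\|H_t\|^2=\delta s(t),\qquad\psi_t(B_t)\perp\cN .
\end{equation}
In particular, $t\mapsto B_t$ is continuous.
\end{lemma}

\begin{proof}
Write $s=s(t)$. If $s=0$, then $\varphi_t(X)=0$ by Lemma \ref{lem:path}(a), and $Z_t=0$ works. Let $s>0$. For $Z$ on the sphere $\mathbb S=\{Z\in\cW:\|Z\|^2=s\}$, put
\[
f(Z)=(1-\delta)Z-\varphi_t(X+Z).
\]
Stein's identity and Lemma \ref{lem:path}(a) give $\E f(Z)Z=0$ and $\|f(Z)\|^2=\delta(1-\delta)s$. An element of $\cW$ that is orthogonal to $Z$ is independent of $(X,Z)$, so $f(Z)\perp\cW$. Thus $\mathcal T_t(Z)=\cM f(Z)$ maps $\mathbb S$ into $\mathbb S$. This map is the limit form of \eqref{eq:oamp}.

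Let $Z,Z'\in\mathbb S$ have correlation $\varrho$. Let $b_j$ be the mean square of the $j$-th Hermite coefficient of $f(Z)$ given $X$. Since $1-\varrho^j\le j(1-\varrho)$ on $[-1,1]$,
\[
\|f(Z)-f(Z')\|^2=2\sum_jb_j(1-\varrho^j)\le2(1-\varrho)\sum_jjb_j=\|Z-Z'\|^2\,\E\big(\eta_t'(X+Z)-\delta\big)^2 .
\]
So $\mathcal T_t$ is a contraction, with factor $L_t$ given by $L_t^2=(\E\eta_t'(X+Z)^2-\delta^2)/(\delta-\delta^2)<1$. Let $Z_t$ be its fixed point. Then $H_t=f(Z_t)+\delta Z_t$ and $\psi_t(B_t)=\varphi_t(X+Z_t)=Z_t-H_t$. Hence \eqref{eq:stat} follows from \eqref{eq:N} and \eqref{eq:ZU}.

Continuity at a point $t_0$ with $s(t_0)=0$ follows from $\|Z_t\|^2=s(t)$. If $s(t_0)>0$, put $Z'=\sqrt{s(t)/s(t_0)}\,Z_{t_0}$. Then $\|Z_t-Z'\|\le\|\mathcal T_t(Z')-Z'\|/(1-L_t)$, which tends to zero as $t\to t_0$.
\end{proof}

\subsection{Curvature and the Unstable Direction}\label{app:curv}

In this subsection and the next, fix $t_0\ge t_1$ with $s(t_0)>s_*$. We drop the index $t_0$ from $s,Z,H,B,\varphi,\eta,\psi,w$, and write
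\[
R=X+Z,\qquad q_0=\psi'(B)=\frac1{\eta'(R)}-1 .
\]
Fix a constant $\bar q>a_{t_0}/(1-a_{t_0})$. Let $\mathcal Q$ be the set of $q\in\cH$ with $-1+\varepsilon_0\le q\le\bar q$.

\begin{lemma}[Positive curvature outside one direction]\label{lem:curv}
There is $c>0$ such that the following hold.
\begin{enumerate}
\item[(a)] If $U\in\cN$ and $U\perp H$, then $\E q_0U^2\ge c\|U\|^2$.
\item[(b)] If $q_l\in\mathcal Q$, $\|q_l-q_0\|\to0$, and $U_l\in\cN$ tends weakly to $0$, then $\E q_lU_l^2\ge c\|U_l\|^2-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $0<\varepsilon<\varepsilon_0$, $q\in\mathcal Q$ and $U\in\cN$. Pointwise, $(1+q-\varepsilon)U^2+Z_U^2/(1+q-\varepsilon)\ge2UZ_U$. Taking expectations and using \eqref{eq:ZU},
\begin{equation}\label{eq:curv}
\E qU^2\ge(1+\varepsilon)\|U\|^2-\E\frac{Z_U^2}{1+q-\varepsilon}.
\end{equation}
If $U\perp H$, then $Z_U\perp Z$. So $Z_U$ is independent of $R$ and has variance $\|U\|^2/\delta$. For $q=q_0$, the right side of \eqref{eq:curv} then equals $c\|U\|^2$, where
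\[
c=1+\varepsilon-\frac1\delta\,\E\frac{\eta'(R)}{1-\varepsilon\eta'(R)}=\varepsilon\Big(1-\frac{\E\eta'(R)^2}{\delta}\Big)+O(\varepsilon^2).
\]
This is positive for small $\varepsilon$, which proves (a).

In (b), the variables $Z_{U_l}$ are Gaussian with bounded variance, so their fourth moments are bounded. By Cauchy--Schwarz, replacing $q_l$ by $q_0$ on the right side of \eqref{eq:curv} changes it by $o(1)$. Also $\E Z_{U_l}Z=\E U_lH/\delta\to0$. Hence $Z_{U_l}$ is within $o(1)$ of a Gaussian variable independent of $R$, and the computation in (a) applies.
\end{proof}

Equip $\cN$ with the equivalent inner product $\E[w(B)UU']$. The form $\E[q_0UU']$ defines a bounded self-adjoint operator on this space. By Lemma \ref{lem:curv}(a), its spectral subspace for $(-\infty,c/\sup w)$ has dimension at most one. If it has no non-positive eigenvalue, set $V=0$. Otherwise, let $V\ne0$ be an eigenvector with eigenvalue $-\mu\le0$. Define $\ell(U)=\E[w(B)VU]$, and set $\mu=0$ if $V=0$. In both cases, for $U\in\cN$,
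\begin{equation}\label{eq:eig}
\E q_0VU=-\mu\,\ell(U),\qquad\text{and}\qquad\E q_0U^2>0\ \text{ if }\ell(U)=0,\ U\neq0 .
\end{equation}

\begin{lemma}[Stability of the curvature bound]\label{lem:robust}
There are $c_1,C_1,\varepsilon_1>0$ such that
\[
\E qU^2+C_1\ell(U)^2\ge c_1\|U\|^2
\]
for all $U\in\cN$ and all $q\in\mathcal Q$ with $\|q-q_0\|\le\varepsilon_1$.
\end{lemma}

\begin{proof}
Otherwise there are $q_l\to q_0$ in $\mathcal Q$ and unit vectors $U_l\in\cN$ with $\E q_lU_l^2+l\,\ell(U_l)^2<1/l$. Along a subsequence, $U_l$ converges weakly to some $U$, and $\ell(U)=0$. We have $q_lU\to q_0U$ in norm and $\|U_l-U\|^2\to1-\|U\|^2$. Lemma \ref{lem:curv}(b), applied to $U_l-U$, gives
\[
\liminf_l\E q_lU_l^2\ge\E q_0U^2+c\,(1-\|U\|^2).
\]
The right side is positive by \eqref{eq:eig}, which is a contradiction.
\end{proof}

The next lemma is where the hypothesis $s>s_*$ enters.

\begin{lemma}[The unstable direction can be controlled]\label{lem:control}
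If $V\ne0$, then there is $g\in{\rm span}\{\varphi,\zeta_s\}$ with $\E[Vg(R)]\neq0$.
\end{lemma}

\begin{proof}
First, $\varphi$ and $\zeta_s$ are linearly independent. Indeed, suppose that $\varphi=\lambda\zeta_s$. Lemma \ref{lem:path}(a) and \eqref{eq:tweedie} give $\lambda J(s)=1-\delta$ and $\lambda^2J(s)=(1-\delta)s$. Then $sJ(s)=1-\delta$, contrary to \eqref{eq:nobarrier}.

Let $q=q_0+\mu w(B)$. This is a bounded function of $R$, and $qV\perp\cN$ by \eqref{eq:eig}. We claim that, for some $\theta\in(0,1]$, the positive bounded variable $e=1/(1+\theta q)$ satisfies
\begin{equation}\label{eq:e}
\E e=\delta,\qquad\E e^2<\delta .
\end{equation}
If $\mu=0$, take $\theta=1$ and use Lemma \ref{lem:path}(a). If $\mu>0$, consider the convex function $k(\theta)=\E(1+\theta q)^{-1}$. It has $k(0)=1$ and $k(1)<\E\eta'(R)=\delta$. Hence $k(\theta)=\delta$ and $k'(\theta)<0$ for some $\theta\in(0,1)$. Since $\theta k'(\theta)=\E e^2-\E e$, this proves \eqref{eq:e}.

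Next choose $g\in{\rm span}\{\varphi,\zeta_s\}$ such that $Y=e\,(H+g(R))$ is orthogonal to $\varphi(R)$ and to $Z$. By \eqref{eq:tweedie}, these two conditions read
\[
\E[e\,g(R)\varphi(R)]=-\E[eH\varphi(R)],\qquad s\,\E[e\,g(R)\zeta_s(R)]=-\E[eHZ].
\]
They have a solution because the Gram matrix of $\varphi,\zeta_s$ with weight $e$ is invertible.

Let $\cW'=\cW\cap Z^\perp$, whose elements are independent of $(X,Z)$. For $Z'\in\cW'$, put $F'=(e-\delta)Z'+Y$. By \eqref{eq:e} and the choice of $Y$, the variable $F'$ is orthogonal to $\cW$ and to $f(Z)=(1-\delta)Z-\varphi(R)$. Since $\cM f(Z)=Z$, it follows that $\cM F'\in\cW'$. The map $Z'\mapsto\cM F'$ has squared Lipschitz constant $(\E e^2-\delta^2)/(\delta-\delta^2)<1$. Let $Z'$ be its fixed point. By \eqref{eq:N},
\[
U:=F'+\delta Z'=e\,(Z'+H+g(R))\in\cN,\qquad Z_U=Z' .
\]
Multiplying by $1/e=1+\theta q$ gives $\theta qU=(Z_U-U)+H+g(R)$. We take the inner product with $V$, and use $qV\perp\cN$ and $Z_U-U\perp\cN$. The result is $\E[Vg(R)]=-\E[VH]$. Finally, $\E q_0V^2\le0$, so Lemma \ref{lem:curv}(a) shows that $\E[VH]\ne0$.
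\end{proof}

\subsection{Analysis for the Second Phase}\label{app:steer}

We now define perturbed steps
\[
(w_{t,\alpha},\psi_{t,\alpha})=(w_t+\alpha k_t,\ \psi_t+\alpha h_t)
\]
for $t$ near $t_0$ and small $|\alpha|$. If $V=0$, take $k_t=h_t=0$. If $V\neq0$, we choose them so that $\kappa_0:=\E[Vh_{t_0}(B)]\neq0$.

In Case II, Lemma \ref{lem:control} gives $\E[V\mid B]\ne0$, because $B=\eta(R)$ determines $R$. So some bounded Lipschitz function $h$ has $\E[Vh(B)]\ne0$. Take $h_t=h$ and $k_t=0$. Since $\psi_t'\le w_t/2$, this gives a step for small $|\alpha|$.

In Case I, the function $g$ of Lemma \ref{lem:control} is odd. Hence $\E[V\,{\rm sign}(R)\mid|R|]\neq0$. The function $\eta$ is odd and increasing, and $w$ is strictly decreasing on $[0,\infty)$. So $w(B)$ and $|R|$ generate the same $\sigma$-field, and $\E[VB\mid w(B)]\ne0$. As $w(B)$ is bounded, there is an integer $j\ge0$ with $\E[VB\,w(B)^j]\ne0$. Take $k_t=w_t^j$ and $h_t(b)=b\,w_t(b)^j$. For small $|\alpha|$, the map $u\mapsto u+\alpha u^j$ is increasing and bounded away from zero on the range of $w_t$. So this again gives a step.

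\begin{lemma}[Moving along the path]\label{lem:steer}
If $s(t_0)>s_*$ and $B_{t_0}\in\cR$, then $B_t\in\cR$ for all $t\ge t_1$ sufficiently close to $t_0$.
\end{lemma}

\begin{proof}
Let $U\in\cN$ and $t$ satisfy $\|U\|\le r$ and $|t-t_0|\le r$. Below, constants do not depend on $U$, $t$ or small $r$. The notation $o(1)$ refers to $r\to0$, uniformly in $U$ and $t$.

To the point $\tilde B=B_t+U$ we apply the step with parameter
\begin{equation}\label{eq:alpha}
\alpha=(1+\mu)\,\ell(U)/\kappa_0
\end{equation}
(and $\alpha=0$ if $V=0$). Note that $\alpha$ is a deterministic number, so this is an allowed step. Write its output as $B_t+U'$, where $U'=U+\Delta$. Put
\[
\tilde w=w_{t,\alpha}(\tilde B),\quad\tilde h=h_t(\tilde B),\quad q=\int_0^1\psi_t'(B_t+\theta U)\,d\theta,\quad\hat q=2\int_0^1(1-\theta)\psi_t'(B_t+\theta U)\,d\theta .
\]
For small $r$, both $q$ and $\hat q$ lie in $\mathcal Q$. By Lemmas \ref{lem:path} and \ref{lem:fixed} and dominated convergence,
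\begin{equation}\label{eq:o1}
\|q-q_0\|+\|\hat q-q_0\|+\|(q-q_0)V\|+\|(\tilde w-w(B))V\|+\|\tilde h-h_{t_0}(B)\|=o(1).
\end{equation}
Since $\psi_t(B_t)\perp\cN$, equation \eqref{eq:step} becomes
\begin{equation}\label{eq:lin}
\tilde w\Delta+qU+\alpha\tilde h\perp\cN .
\end{equation}

We test \eqref{eq:lin} against three vectors. Testing against $\Delta$ gives $\|\Delta\|\le C\|U\|$. Testing against $V$, and using \eqref{eq:eig} and \eqref{eq:o1}, gives $\ell(\Delta)=\mu\ell(U)-\alpha\kappa_0+o(1)\|U\|$ when $V\neq 0$. By \eqref{eq:alpha},
\begin{equation}\label{eq:cancel}
\ell(U')=o(1)\,\|U\| ,
\end{equation}
and this is trivially true when $V=0$. Testing against $U$ gives $\E qU^2\le C(\|\Delta\|+|\ell(U)|)\|U\|$. Together with Lemma \ref{lem:robust}, this yields
\begin{equation}\label{eq:errbd}
\|U\|^2\le C_2\big(\|\Delta\|^2+\ell(U)^2\big).
\end{equation}

Now let $\mathcal E(U)=\E[\rho_t(B_t+U)-\rho_t(B_t)]$. By \eqref{eq:stat}, $\mathcal E(U)=\frac12\E\hat qU^2$. By \eqref{eq:major} and \eqref{eq:lin},
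\begin{equation}\label{eq:descent}
\mathcal E(U')-\mathcal E(U)\le-\E\big[(\tilde w-\tfrac12w_t(\tilde B))\Delta^2\big]-\alpha\,\E[\tilde h\Delta]\le-c_3\|\Delta\|^2+C_3\ell(U)^2 .
\end{equation}
Define $\mathcal L(U)=\mathcal E(U)+(C_1+c_3+C_3)\,\ell(U)^2$. Lemma \ref{lem:robust}, applied to $\hat q$, gives
\[
\tfrac12c_1\|U\|^2\le\mathcal L(U)\le C_4\|U\|^2 .
\]
The same bounds hold for $U'$ when $r$ is small, since $\|U'\|\le(1+C)r$. Combining \eqref{eq:cancel}, \eqref{eq:errbd} and \eqref{eq:descent}, and fixing $r$ small enough, we obtain
\[
\mathcal L(U')-\mathcal L(U)\le-c_3\big(\|\Delta\|^2+\ell(U)^2\big)+o(1)\|U\|^2\le-\frac{c_3}{2C_2}\|U\|^2 .
\]
Suppose that initially $\|U\|^2\le c_1r^2/(2C_4)$. Then repeated steps keep $\|U\|\le r$ and drive $U$ to zero. For $t$ close to $t_0$, Lemma \ref{lem:fixed} shows that $U=B_{t_0}-B_t$ satisfies this condition. All the resulting iterates lie in the closed set $\cR$, so $B_t\in\cR$.
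\end{proof}

\subsection{Conclusion of the Proof}\label{app:end}

Let $I=\{t\ge t_1:B_t\in\cR\}$. This set is closed by Lemma \ref{lem:fixed}.

We show that it is non-empty. Take $t\ge\max(t_1,2C_0)$, and apply the step $(w_t,\psi_t)$ repeatedly, starting from $X-\Pi X$. Write the iterates as $B_t+U_k$ and the increments as $\Delta_k$. By \eqref{eq:step} and \eqref{eq:major}, the energy $\mathcal E(U_k)$ drops by at least $\frac12(\inf w_t)\|\Delta_k\|^2$ in each round. It is non-negative because $\psi_t'\ge a_t/2$. Hence $\Delta_k\to0$. Testing \eqref{eq:step} against $U_k$ gives $\frac12a_t\|U_k\|\le(\sup w_t)\|\Delta_k\|$. So $U_k\to0$ and $t\in I$.

If some $t\in I$ has $s(t)\le s_*$, then $B_t$ satisfies \eqref{eq:goal}. Otherwise, Lemma \ref{lem:steer} shows that $I$ is open in $[t_1,\infty)$. By connectedness $t_1\in I$, and $\|B_{t_1}-X\|^2=\delta s(t_1)<\delta t_1$. This proves \eqref{eq:goal}. With Proposition \ref{prop:lower}, it gives Theorem \ref{thm:irls}(i) and Theorem \ref{thm:general}. \qed

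\section{Proof of Theorem \ref{thm:irls}(ii)}\label{app:exact}

Let $\nu=\Prob(X\ne0)$ and $T={\rm supp}(x^*)$. Revealing $\Gamma$ can only lower the estimation error, so $\mmse(s)/s\ge\E[\Gamma/(\Gamma+s)]$. Letting $s\to0$ gives $\nu\le\dA<\delta$. Let $\gamma,c$ be the constants of Lemma \ref{lem:spread} for this $T$. Put $\beta=c/4$, choose $b>0$ with $\Prob(0<|X|\le3b)<\beta^2/2$, and set $r_0^2=b^2\min(\gamma,\beta^2/2)$.

We work on the event that \eqref{eq:spread} holds and that at most $\beta^2n/2$ entries satisfy $0<|x_i^*|\le3b$. Its probability tends to one, and the estimates below are deterministic on this event.

\paragraph{The penalty.} Let $\chi:[0,\infty)\to[\beta,1]$ be continuous and non-increasing, equal to $1$ on $[0,b]$ and to $\beta$ on $[2b,\infty)$. Let $P_0(u)=\int_0^{|u|}\chi$. For $0<\tau\le b$, define
\[
\omega^\tau(u)=\frac{\chi(|u|)}{\max(|u|,\tau)},\qquad P_\tau(u)=\begin{cases}(u^2/\tau+\tau)/2,&|u|\le\tau,\\P_0(u),&|u|>\tau.\end{cases}
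\]
Then $\omega^\tau\le1/\tau$ is a reweighting function, $P_\tau'(u)=u\,\omega^\tau(u)$ and $|P_\tau'|\le1$. Also $P_\tau$ is non-decreasing in $\tau$, and $P_\tau\le P_0+\tau$.

We claim that, for $h\in\ker A$ with $\|h\|_n\le r_0$ and for $0\le\tau\le b$,
\begin{equation}\label{eq:sharp}
\langle P_\tau'(x^*+h),h\rangle_n\ge2\beta\|h\|_n-\tau ,
\end{equation}
where $P_0'(0)=0$. Let $E=\{i:|h_i|>b\}$, so that $|E|\le n\min(\gamma,\beta^2/2)$. We split the indices into four groups.
\begin{itemize}
\item For $i\notin T\cup E$, we have $P_\tau'(h_i)h_i\ge|h_i|-\tau$. By \eqref{eq:spread}, these indices contribute at least $4\beta\|h\|_n-\tau$.
\item The indices in $E\setminus T$ contribute a non-negative amount.
\item For $i\in T\setminus E$ with $|x_i^*|>3b$, we have $|P_\tau'(x_i^*+h_i)|=\beta$. These indices contribute at least $-\beta\|h\|_n$.
\item At most $\beta^2n$ indices remain. By Cauchy--Schwarz, they contribute at least $-\beta\|h\|_n$.
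\end{itemize}
This proves \eqref{eq:sharp}. Let $\Phi_\tau(h)=\frac1n\sum_i[P_\tau(x_i^*+h_i)-P_0(x_i^*)]$. Integrating \eqref{eq:sharp} with $\tau=0$ along the segment from $0$ to $h$ gives the first of the inequalities
\begin{equation}\label{eq:Phi}
2\beta\|h\|_n\le\Phi_0(h)\le\Phi_\tau(h)\le\|h\|_n+\tau\qquad(h\in\ker A,\ \|h\|_n\le r_0).
\end{equation}

\paragraph{One round.} Set
\[
K=2+\frac2\beta,\qquad M=\frac K{2\beta},\qquad\vartheta=1-\frac{\beta^2}{2K},\qquad\tau_0=\frac{r_0}{M\,(1+c^{-2}\gamma^{-1/2})}.
\]
Suppose that $\tau\le\tau_0$ and that the current error $h$ satisfies
\begin{equation}\label{eq:inv}
\|h\|_n\le r_0,\qquad\Phi_\tau(h)\le K\tau .
\end{equation}
Then $\|h\|_n\le M\tau$ by \eqref{eq:Phi}. Run one round with $w=\omega^\tau(x^*+h)$, and call the new error $h+\Delta$. We show that it satisfies \eqref{eq:inv} with $\vartheta\tau$ in place of $\tau$.

The increment $\Delta$ minimizes
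\[
Q(\Delta)=\langle P_\tau'(x^*+h),\Delta\rangle_n+\tfrac12\langle\Delta,w\Delta\rangle_n
\]
over $\ker A$. Hence $\langle\Delta,w\Delta\rangle_n\le\|\Delta\|_n$. The set $E=\{i:|h_i|>M\tau/\sqrt\gamma\}$ has at most $\gamma n$ elements. Since $\tau\le M\tau/\sqrt\gamma\le b$, we have $w_i\ge\sqrt\gamma/(M\tau)$ outside $T\cup E$. By \eqref{eq:spread}, $\|\Delta\|_n\le M\tau c^{-2}\gamma^{-1/2}$. Therefore $\|h+\Delta\|_n\le r_0$.

As in \eqref{eq:major}, $\Phi_\tau(h+\Delta)\le\Phi_\tau(h)+\min Q$, and $\min Q\le0$. If $\|h\|_n<\tau/\beta$, then \eqref{eq:Phi} gives $\Phi_\tau(h+\Delta)\le K\tau/2\le K\vartheta\tau$. Otherwise, \eqref{eq:sharp} gives
\[
Q(-\beta\tau h/\|h\|_n)\le-\beta^2\tau+\tfrac12\beta^2\tau ,
\]
and again $\Phi_\tau(h+\Delta)\le K\vartheta\tau$. Since $\Phi_{\vartheta\tau}\le\Phi_\tau$, the claim follows.

\paragraph{The schedule.} As $s_*=0$, Theorem \ref{thm:irls}(i) provides $k_0$ and $\omega_0,\dots,\omega_{k_0-1}$ such that $\|x^{k_0}-x^*\|_n\le\tau_0$ with probability tending to one. Then \eqref{eq:inv} holds with $\tau=\tau_0$. For $j\ge0$, take $\omega_{k_0+j}=\omega^{\tau_0\vartheta^j}$. By induction, $\|x^{k_0+j}-x^*\|_n\le M\tau_0\vartheta^j$ for all $j$. \qed

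\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We may assume that $s_*>0$. Consider the variables obtained from $0$ by finitely many operations of two kinds. The first applies a continuous function of linear growth to variables already obtained. The second is
\begin{equation}\label{eq:query}
F\mapsto\lambda X+\Pi(F-\lambda X),\qquad\lambda\in\R .
\end{equation}
Both operations are continuous on $\cH$. By Lemma \ref{lem:transfer}(c), the limit of each $x^k$ lies in the closure of this class. It therefore suffices to prove that $\|F-X\|^2\ge\delta s_*$ for every $F$ in the class.

We maintain a finite-dimensional subspace $\cU\subset\cN$ and a linear functional $\mu$ on $\cU$, starting from $\cU=\{0\}$. Let $\cF$ be the $\sigma$-field generated by the observations $Z_U+\mu(U)X$, $U\in\cU$. We prove the following by induction on the number of operations.
\begin{enumerate}
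\item[(A)] All variables obtained so far are $\cF$-measurable, and so is $U+\mu(U)X$ for each $U\in\cU$.
\item[(B)] $\|Z_U\|^2\ge s_*\,\mu(U)^2$ for all $U\in\cU$.
\end{enumerate}

\paragraph{Consequences of (B).} In an orthonormal basis of $Z_\cU=\{Z_U:U\in\cU\}$, the observations take the form $\mu_jX+Z_j$, $j\ge1$, with $\sum_j\mu_j^2\le1/s_*$. On a larger probability space, add an observation $\mu_0X+Z_0$ with fresh standard Gaussian noise, so that $\sum_{j\ge0}\mu_j^2=1/s_*$. Then $X+\bar Z$ is a sufficient statistic for $X$, where $\bar Z=s_*\sum_{j\ge0}\mu_jZ_j$ has variance $s_*$. Let $D=X-\E[X\mid X+\bar Z]$. This variable is orthogonal to $L^2(\cF)$, and
\[
\|D\|^2=\E DX=-\E D\bar Z=\mmse(s_*)=\delta s_* .
\]
Hence every $F\in L^2(\cF)$ satisfies $\|X-F\|^2\ge\delta s_*$, which is the required bound. If moreover $X-F\perp\cW$, then $X-F\perp\bar Z$, and so $\E[(X-F)(D+\delta\bar Z)]=\delta s_*$. Since $\|D+\delta\bar Z\|^2=\delta(1-\delta)s_*$, Cauchy--Schwarz gives
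\begin{equation}\label{eq:divfree}
\|X-F\|^2\ge\frac{\delta s_*}{1-\delta}.
\end{equation}

\paragraph{Induction step.} An operation of the first kind preserves (A) and (B) with no change. For \eqref{eq:query}, write
\[
F-\lambda X=U_1+Z_{U_2}+Y,\qquad U_1,U_2\in\cU,\quad Y\perp\cU+Z_\cU .
\]
By (A), $Y=F'-\lambda'X$, where $F'$ is $\cF$-measurable and $\lambda'=\lambda-\mu(U_1)-\mu(U_2)$. Thus $Y$ is a function of $X$ and $Z_\cU$ that is orthogonal to $Z_\cU$. It follows that $Y\perp\cW$. Put
\[
U_3=\Pi Y=(1-\delta)Y+\delta Z_{U_3},
\]
and note that $U_3\perp\cU$.

If $Y=0$, then $U_3=0$. Also $\lambda'=0$, because $X$ is not $\cF$-measurable. In this case we leave $\cU$ unchanged. If $Y\neq0$, we add $U_3$ to $\cU$ and set $\mu(U_3)=\lambda'$. In both cases,
\[
U_3+\lambda'X=(1-\delta)F'+\delta(Z_{U_3}+\lambda'X)
\]
is measurable for the new $\sigma$-field. Since $\Pi Z_{U_2}=U_2$, the output of \eqref{eq:query} is $\sum_{j=1}^3(U_j+\mu(U_j)X)$. This proves (A).

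For (B), observe that $U-\delta Z_U+(1-\delta)\mu(U)X$ is measurable for the \emph{old} $\sigma$-field, for every $U$ in the new space. This holds on the old space by (A), and for $U=U_3$ the expression equals $(1-\delta)F'$. So, if $\mu(U)=1$, then $U-\delta Z_U=(1-\delta)(F''-X)$ with $F''$ measurable for the old $\sigma$-field. Moreover $F''-X\perp\cW$ by \eqref{eq:N}. By \eqref{eq:divfree},
\[
\delta(1-\delta)\|Z_U\|^2=\|U-\delta Z_U\|^2\ge\delta(1-\delta)s_* .
\]
By homogeneity, this proves (B). \qed

\section{An Auxiliary Lemma}

The following property of Gaussian kernels is standard.

\begin{lemma}\label{lem:spread}
Let $T\subset\{1,\dots,n\}$ be independent of $A$, with $|T|/n\to\nu<\delta$ in probability. There are constants $\gamma,c\in(0,1)$ such that, with probability tending to one,
\begin{equation}\label{eq:spread}
\Big(\frac1n\sum_{i\notin T\cup E}h_i^2\Big)^{1/2}\ge\frac1n\sum_{i\notin T\cup E}|h_i|\ge c\,\|h\|_n\qquad\text{for all }h\in\ker A\text{ and all }|E|\le\gamma n .
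\end{equation}
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz. For the second, we use \cite[Theorem II.13]{DS01}: for $k\le m$, the singular values of an $m\times k$ standard Gaussian matrix lie in $[\sqrt m-\sqrt k-u,\ \sqrt m+\sqrt k+u]$ with probability at least $1-2e^{-u^2/2}$.

Let $\delta'=(\nu+\delta)/2$ and $c_0=(\sqrt\delta-\sqrt{\delta'})/3$. For large $n$ and a fixed set $S$ with $|S|\le\delta'n$, the column submatrix $A_S$ has smallest singular value at least $c_0\sqrt n$, except with probability $2e^{-c_0^2n/2}$. If $\gamma$ is small, a union bound extends this to all sets $S\supset T$ with $|S\setminus T|\le3\gamma n$. Also $\|A\|_{\rm op}\le3\sqrt n$ with probability tending to one. For such $S$ and $h\in\ker A$, the identity $A_Sh_S=-A_{S^c}h_{S^c}$ gives
\[
\|h\|_2\le(1+3/c_0)\|h_{S^c}\|_2 .
\]
Take $S$ to consist of $T\cup E$ and the indices of the $\lceil\gamma n\rceil$ largest remaining entries of $|h|$. Then $\|h_{S^c}\|_2\le\|h_{(T\cup E)^c}\|_1/\sqrt{\gamma n}$. The claim follows with $c=\sqrt\gamma/(1+3/c_0)$.
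\end{proof}

\end{document}
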